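# Format-Independent LSH for Tensors via Stochastic Localization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tensorized locality-sensitive hashing (LSH) is fast when the input has low rank on the same tensor network as the random projection. It can take exponential time on a rank-two tensor train whose modes are ordered differently. We construct hash functions for Euclidean distance and cosine similarity that need no common format. Their collision probabilities match those of E2LSH and sign random projection to any prescribed accuracy. For fixed accuracy, the running time is polynomial for well-conditioned tensor trains of any rank in any mode order. It is also polynomial for CP tensors and for sums of Slater determinants, under a mild bound on cancellation. The last class has exponential rank on every tree. For arbitrary tree tensor networks of order $N$, each given on its own tree, the time is $N^{O(\sqrt{\log N})}$ times a polynomial in the input size. The hash functions are nonlinear: they first replace each tensor by a sparse one, using a stable simulation of stochastic localization.

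## 1 Introduction

Locality-sensitive hashing [2] reduces approximate nearest neighbour search to table lookups. For real vectors, the standard families are sign random projection (SRP) [3] for cosine similarity and E2LSH [4] for Euclidean distance. Both discretize a Gaussian projection, so on a tensor with $N$ modes of dimension $d$ they cost $d^N$ operations.

Verma and Pratap [1] proposed to avoid this cost by projecting onto a random tensor of low CP or tensor train (TT) rank. One attraction of their proposal is that a single hash function accepts inputs in either format. This flexibility is limited, because the projection fixes an order of the modes. A tensor product of $N/2$ identity matrices of size $2\times2$ has TT rank $2$ in one order and $2^{N/2}$ in another. When each data point is compressed on the tree that suits it, there may be no tree that suits them all, and the tree of a future query is unknown.

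We therefore ask for a single hash function that is fast whichever format the input uses. Let $n=Nd$. Our contributions are as follows.

- We construct **FI-E2LSH** and **FI-SRP** (Definition 5), where FI stands for format-independent. The hash value depends only on the tensor. The collision probability of FI-SRP at angle $\theta$ is $1-\theta/\pi\pm(\varepsilon\theta+\tau)$, and FI-E2LSH has a corresponding guarantee (Theorem 4).

- The cost is governed by a correlation parameter $\chi$ and a cancellation parameter $\kappa$ (Definition 2). It is
$$
(n/\tau)^{O(1)}\exp\!\Big(O\big(\varepsilon^{-1}+\varepsilon^{-1/2}\ell^{3/2}\big)\Big),\qquad \ell=\log(2\chi)+\log\log(3\kappa),\tag{1}
$$
counting arithmetic operations and evaluations of entries and weighted norms of the input. For fixed $\varepsilon$, this is polynomial whenever $\ell=O(\log^{2/3}n)$. Every tensor satisfies the definition with $\chi=N$ and $\kappa=1$.

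- The same construction gives nearly optimal correlated sampling in polynomial time, for example for weighted random spanning trees (Corollary 1).

Two limitations should be stated at once. For unrestricted tree networks our bound is quasi-polynomial. The dependence on $1/\varepsilon$ is exponential, although $\varepsilon=1/\log n$ still gives polynomial time when $\chi$ and $\log\kappa$ are polylogarithmic.

**Organization of the paper.** Section 2 reviews earlier work. Section 3 fixes notation and describes the input classes. Section 4 gives the construction and its analysis, and Section 5 concludes.

## 2 Related Work

### 2.1 LSH and sketches for tensors

The hash functions of [1] build on tensorized random projections [5]. Linear sketches with polynomial dependence on the order include the recursive sketch of Ahle et al. [6], the embeddings of Ma and Solomonik [7], and recent tensor train constructions [8, 9]. Any of these can be followed by SRP or E2LSH. They are preferable to our method when all inputs share a known tree. Their running time bounds depend on the ranks of the input on the tree of the sketch.

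When both tensors are available together, their inner product can be estimated by sampling, without a common format [10]. This does not give a hash function, which must process each tensor alone. To our knowledge, no subexponential-time hash with SRP or E2LSH collision probabilities was known for the last three rows of Table 1.

| Input | Reshaping [3, 4] | Linear sketch on a fixed tree [5–9] | This work |
|---|---|---|---|
| CP | $d^N$ | polynomial | polynomial$^*$ |
| Well-conditioned TT, arbitrary mode order | $d^N$ | exponential | polynomial |
| Sum of Slater determinants | $d^N$ | exponential | polynomial$^*$ |
| Tree network, arbitrary tree | $d^N$ | exponential | $N^{O(\sqrt{\log N})}\cdot$ polynomial |

*Table 1. Worst-case time bounds at fixed accuracy. Starred entries assume $\log\kappa\le\exp(O(\log^{2/3}n))$.*

### 2.2 Correlated sampling and localization

For explicit distributions at total variation distance $\delta$, shared randomness produces samples that disagree with probability at most $2\delta/(1+\delta)$ [11, 12]. This is optimal in the worst case [13]. Applying it one mode at a time is fast, but loses a factor of order $\sqrt N$ even for product distributions.

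Our proof draws on several earlier ideas.

- The resampling step uses the Poisson representation of [14]. Its sine profile comes from spherical cubes [15]. Spreading samples over a random logarithmic scale appears in [16], and merging along a binary tree appears in [6].
- Stochastic localization is due to Eldan [17], and we use its Gaussian channel form [18].
- Bounded covariance under all tilts is the semi-log-concavity condition of [19]. Anari et al. [20] used stability under tilts to sample in polylogarithmically many parallel rounds. We need, in addition, that the rounds preserve distances between inputs, and that the input may be a signed sum.
- Lemma 1 adapts the log-convexity method of Agmon and Nirenberg [21] and Poon [22].

## 3 Background

**Notations.** Let $N,d\ge2$, $\Omega=[d]^N$ and $n=Nd$. Tensors $\mathcal X,\mathcal Y$ are nonzero real functions on $\Omega$. The symbol $\|\cdot\|$ denotes the Euclidean norm of vectors and tensors and the operator norm of matrices. The letter $c$ denotes positive absolute constants that may change between occurrences. For probability measures, put
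$$
\mathsf A(\mu,\nu)=\int\sqrt{d\mu\,d\nu},\qquad \mathsf H^2=2(1-\mathsf A),\qquad \angle=\arccos\mathsf A .
$$
Both $\mathsf H$ and $\angle$ are metrics, and $\mathsf H^2/2\le \mathrm{TV}\le\mathsf H$.

We count real arithmetic operations, including elementary functions. As is usual for MinHash, shared random variables are indexed by strings and generated on demand.

### 3.1 Locality-sensitive hashing

A family is $(R_1,R_2,P_1,P_2)$-sensitive if points within distance $R_1$ collide with probability at least $P_1$, while points at distance at least $R_2$ collide with probability at most $P_2$.

Let $\mathbf g$ be a standard Gaussian vector and let $b$ be uniform on $[0,w]$. SRP outputs $\operatorname{sgn}\langle\mathbf g,\mathbf x\rangle$. Its collision probability at angle $\theta$ is $1-\theta/\pi$ [3]. E2LSH outputs $\lfloor(\langle\mathbf g,\mathbf x\rangle+b)/w\rfloor$. Its collision probability at distance $\rho$ is [4]
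$$
p_w(\rho)=\mathbb E\,(1-\rho|g|/w)_+,\qquad g\sim\mathcal N(0,1).
$$

### 3.2 Tensors

Encode $\sigma\in\Omega$ by $x(\sigma)=(e_{\sigma_1},\dots,e_{\sigma_N})\in\mathbb R^n$, so that $\|x(\sigma)\|^2=N$. For $f:\Omega\to[0,\infty)$ let
$$
Z_f(y)=\sum_\sigma f(\sigma)e^{\langle y,x(\sigma)\rangle}.
$$
The *tilt* of a distribution $\mu$ is $\mu^y(\sigma)=\mu(\sigma)e^{\langle y,x(\sigma)\rangle}/Z_\mu(y)$. Under $\mu^y$, the vector $x$ has mean $m_\mu(y)=\nabla\log Z_\mu(y)$ and covariance $C_\mu(y)=\nabla^2\log Z_\mu(y)$. We have
$$
\|m_\mu\|^2\le N,\qquad \|C_\mu\|\le N,\qquad C_\mu(y+u)\preceq e^{2\sqrt N\|u\|}C_\mu(y).\tag{2}
$$
The last inequality follows from $\mu^{y+u}\le e^{2\sqrt N\|u\|}\mu^y$. The *Born distribution* of $\mathcal X$ is $\mu_{\mathcal X}(\sigma)=\mathcal X[\sigma]^2/\|\mathcal X\|^2$.

**Definition 1.** *Tilt access* to $\mathcal X$ is the ability to evaluate its entries and the sums $\sum_\sigma\mathcal X[\sigma]^2\prod_i w_{i,\sigma_i}$ for nonnegative weights $w_{i,s}$.

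Tilt access gives the norm of $\mathcal X$ and the means of all tilts of $\mu_{\mathcal X}$, also after some modes are fixed. It takes polynomial time for CP tensors and for tensor networks on any tree: rescale the slices and contract the network with itself.

A tensor train has entries $G_1^{\sigma_1}\cdots G_N^{\sigma_N}$ after some permutation of the modes, where $G_i^s\in\mathbb R^{r_{i-1}\times r_i}$ and $r_0=r_N=1$. Let $F_i$ be the $d\times r_{i-1}r_i$ matrix whose rows are the vectorized slices $G_i^s$. We call the train *$\Gamma$-conditioned* if each $F_i$ has full column rank and condition number at most $\Gamma$. For example, Gaussian cores of rank $r$ are $2$-conditioned with high probability when $d\ge c(r^2+\log N)$.

For $d=2$, identify $\sigma$ with a set $S\subseteq[N]$. The *Slater determinant* of $U\in\mathbb R^{N\times k}$ has entry $\det U[S,:]$ if $|S|=k$, and $0$ otherwise. Sums of these form the antisymmetric analogue of the CP format. The Cauchy–Binet formula gives tilt access to such sums in polynomial time.

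For generic $U$ with $k=N/2$, every unfolding along $a\le N/2$ modes has rank $2^a$. Indeed, this rank is attained by a suitable row permutation of $\binom II$. These tensors therefore have exponential rank on every binary tree.

**Definition 2.** Let $\chi,\kappa\ge1$. A distribution is *$\chi$-stable* if $\|C_\mu(y)\|\le\chi$ for all $y$. It is *$(\chi,\kappa)$-tame* if
$$
\mu\le\kappa\sum_{j=1}^k\mu_j\qquad\text{for some }k\le\kappa,
$$
where each $\mu_j$ is either $\chi$-stable or the Born distribution of a $\sqrt\chi$-conditioned train in some mode order. It is *strictly* tame if every $\mu_j$ is $\chi$-stable. A tensor has one of these properties if its Born distribution does.

**Proposition 1.**

(a) Every tensor is $N$-stable. A tensor product over any partition of the modes into blocks of size at most $b$ is $b$-stable.

(b) A train whose slices each have positive entries within a factor $\Gamma$ of one another is $(1+4\Gamma^2)$-stable.

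(c) Slater determinants are $1$-stable.

(d) If $\mathcal X=\sum_{j=1}^k\mathcal X_j$, and each term is $\chi$-stable or a $\sqrt\chi$-conditioned train, then $\mathcal X$ is $(\chi,\kappa)$-tame with $\kappa=k\max\{1,\max_j\|\mathcal X_j\|^2/\|\mathcal X\|^2\}$.

*Proof.* Part (a) follows from (2), since the covariance of a product is block diagonal. Part (d) follows from $\mathcal X^2\le k\sum_j\mathcal X_j^2$.

For (b), every tilt is a hidden Markov model with transfer matrices $\sum_s e^{y_{i,s}}G_i^s\otimes G_i^s$. The entries of each lie within a factor $\Gamma^2$ of one another. Hence all rows of each transition matrix dominate $\Gamma^{-2}$ times a common distribution. The $(i,j)$ covariance block thus has norm at most $2(1-\Gamma^{-2})^{|i-j|-1}$ for $i\ne j$. Diagonal blocks have norm at most one, and we sum over $j$.

For (c), tilting rescales the rows of $U$. Let $K$ project onto the range of the rescaled matrix. The indicators of $i\in S$ have covariances $-K_{ij}^2$ and variances $K_{ii}-K_{ii}^2=\sum_{j\ne i}K_{ij}^2\le1/4$ [23]. Their covariance matrix has norm at most $1/2$, and our encoding doubles this. ∎

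### 3.3 Stochastic localization

Draw $\sigma\sim\mu$ and an independent Brownian motion $B$ in $\mathbb R^n$. Let $y_t=t\,x(\sigma)+B_t$, and denote its law by $P_\mu$. The following facts are standard consequences of Bayes' rule and Girsanov's theorem; see [18].

**(L1)** Given the path up to time $t$, the index $\sigma$ has law $\mu^{y_t}$. The density of $y_t$ is proportional to $Z_\mu(y)e^{-\|y\|^2/2t}$.

**(L2)** The process solves $dy_t=m_\mu(y_t)\,dt+dW_t$ for a Brownian motion $W$.

**(L3)** With $D=m_\mu-m_\nu$, the likelihood ratio of $P_\nu$ to $P_\mu$ up to time $t$ is
$$
\frac{Z_\nu(y_t)}{Z_\mu(y_t)}=\exp\Big(-\int_0^t\langle D(y_s),dW_s\rangle-\frac12\int_0^t\|D(y_s)\|^2ds\Big).
$$
By data processing, $\mathbb E_\mu\int_0^\infty\|D(y_s)\|^2ds\le2\,\mathrm{KL}(\mu\|\nu)$.

**(L4)** Given $y_t$ and $y_{t+h}$, the vector $y_{t+\varepsilon h}$ is Gaussian with mean $(1-\varepsilon)y_t+\varepsilon y_{t+h}$ and covariance $\varepsilon(1-\varepsilon)hI$.

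We also use two facts about a probability density $e^{-U}$ [24]. First, if $\nabla^2U\succeq\alpha I$, then a $\Lambda_0$-Lipschitz function is sub-Gaussian about its mean with variance proxy $\Lambda_0^2/\alpha$. Second, the operator $A=-\Delta+\nabla U\cdot\nabla$ satisfies
$$
\mathbb E[g\,Af]=\mathbb E\langle\nabla f,\nabla g\rangle,\qquad
\mathbb E(Af)^2=\mathbb E\|\nabla^2f\|_F^2+\mathbb E\langle\nabla f,\nabla^2U\,\nabla f\rangle.\tag{3}
$$

## 4 Analysis

We first show that the covariance stays small along the localization process. This lets us simulate the process in few rounds, each consisting of independent coordinates. We then compress the simulation to a short weighted list of indices. Both steps nearly preserve Hellinger distance.

### 4.1 Covariance along the localization

A mixture of stable distributions can have covariance of order $N$, because its components may have distant means. We show that this is unlikely to persist: before two means move far apart, the observations have ruled out one of the components.

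**Lemma 1.** Let $\mu,\nu$ be $\chi$-stable, $D=m_\mu-m_\nu$, and $E(s)=1+\mathbb E_\mu\|D(y_s)\|^2$. If $0<\delta\le1/(2\chi)$, then $(\log E)'\le c\log(n)/\delta$ on $[\delta/2,\delta]$.

*Proof.* Let $\mathcal G=\frac12\Delta+m_\mu\cdot\nabla$ be the generator in (L2). Since $\Delta Z_\mu=NZ_\mu$, differentiation gives $\frac12\Delta m_\mu+C_\mu m_\mu=0$, and likewise for $\nu$. Hence $\mathcal GD=-C_\nu D$.

Put $f=(1,D)$ and $R=\mathcal Gf=(0,-C_\nu D)$. Let $\langle\cdot,\cdot\rangle_s$ be the $L^2$ inner product under the law of $y_s$. Let $A$ be the operator in (3) for this law, acting componentwise; here $\nabla^2U=I/s-C_\mu$. All derivatives of $f$ are bounded, so the integrations by parts below are valid. Set $F=\langle f,Af\rangle_s=\mathbb E\|\nabla f\|_F^2$. Then
$$
E'=F+2\langle f,R\rangle_s,\qquad -\chi E\le\langle f,R\rangle_s\le0,\qquad\|R\|_s^2\le\chi^2E .
$$
For each component, $\mathcal G\nabla f_i=\nabla R_i-C_\mu\nabla f_i$. Therefore, by (3),
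$$
\begin{aligned}
F'&=\sum_i\mathbb E\big[\|\nabla^2f_i\|_F^2+2\langle\nabla f_i,\nabla R_i\rangle-2\langle\nabla f_i,C_\mu\nabla f_i\rangle\big]\\
&=\|Af\|_s^2+2\langle Af,R\rangle_s-\sum_i\mathbb E\langle\nabla f_i,(I/s+C_\mu)\nabla f_i\rangle\\
&\ge\|Af+R\|_s^2-\chi^2E-(1/s+\chi)F .
\end{aligned}
$$
Also,
$$
FE'=\langle f,Af+R\rangle_s^2-\langle f,R\rangle_s^2\le E\,\|Af+R\|_s^2 .
$$
So the quotient $\omega=F/E$ satisfies $\omega'\ge-\chi^2-(1/s+\chi)\omega$. For $s\ge\delta/2$ this implies $(\omega+1/\delta)'\ge-(3/\delta)(\omega+1/\delta)$. Thus
$$
\omega(s')+1/\delta\ge e^{-9/2}\omega(s)\qquad\text{for } s\in[\delta/2,\delta],\ s'\in[\delta,2\delta].
$$
Now $\omega-1/\delta\le(\log E)'\le\omega$ and $1\le E\le n+1$. Integrating the lower bound over $[\delta,2\delta]$ gives $\log(n+1)\ge e^{-9/2}\delta\,\omega(s)-2$. The upper bound then gives the claim. ∎

**Lemma 2.** Let $\mu,\nu$ be $\chi$-stable, $t>0$ and $\lambda\ge1$. With $P_\mu$-probability at least $1-6e^{-\lambda}$,
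$$
\|D(y_t)\|^2\le c\chi\lambda+c(\chi+1/t)\log n\int_0^t\|D(y_s)\|^2ds .
$$

*Proof.* Let $\delta=\min\{t,1/(2\chi)\}$. Condition on the path up to time $t-\delta$. Tilts of stable distributions are stable, so we may assume $t=\delta$.

For $s\le\delta$, the law of $y_s$ has $\nabla^2U\succeq\chi I$, and $\|D\|$ is $\chi$-Lipschitz. Hence, with probability at least $1-2e^{-\lambda}$,
$$
\big|\,\|D(y_s)\|-\sqrt{E(s)}\,\big|\le3\sqrt{\chi\lambda}.\tag{4}
$$
By Lemma 1, $E(s)\ge E(\delta)/2$ on an interval $J$ of length $\delta/(c\log n)$ ending at $\delta$. By Markov's inequality, with probability at least $1-6e^{-\lambda}$, (4) holds at $s=\delta$ and on at least half of $J$. On that half,
$$
\|D(y_\delta)\|\le\sqrt2\,\|D(y_s)\|+8\sqrt{\chi\lambda}.
$$
Square and average over these $s$. ∎

**Theorem 1.** Let $\mu$ be strictly $(\chi,\kappa)$-tame, $0<\beta<1$ and $\Lambda=\log(n\kappa/\beta)$. For every $t>0$,
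$$
P_\mu\big(\|C_\mu(y_t)\|>c\Lambda^2(\chi+1/t)\big)\le\beta .
$$

*Proof.* Write $y=y_t$ and $R_j=Z_{\mu_j}(y)/Z_\mu(y)$. Then $\mu^y\le\kappa\sum_jR_j\mu_j^y$. Each $R_j$ has mean one, so all are at most $e^\Lambda$ except with probability $\beta/4$.

Call $j$ *active* if $R_j\ge e^{-2\Lambda}$. The inactive terms have total mass at most $n^{-2}$, so some index is active.

Let $G^2=c\Lambda^2(\chi+1/t)$ with $c$ large. For a pair $j,l$, let $D=m_{\mu_j}-m_{\mu_l}$ and $Q=\int_0^t\|D(y_s)\|^2ds$. Consider the event
$$
\mathcal B=\{R_j,R_l\in[e^{-2\Lambda},e^\Lambda],\ \|D(y)\|>G\}.
$$
By (L3), $\mathbb E_{\mu_j}[(R_l/R_j)^{1/2}e^{Q/8}]=1$. Therefore
$$
P_{\mu_j}(R_l/R_j\ge e^{-3\Lambda},\ Q>80\Lambda)\le e^{-8\Lambda}.
$$
Lemma 2 with $\lambda=8\Lambda$ now gives $P_{\mu_j}(\mathcal B)\le7e^{-8\Lambda}$. Changing measure gives $P_\mu(\mathcal B)\le7e^{-6\Lambda}$. By a union bound, except with total probability $\beta$, all $R_j\le e^\Lambda$ and all active means lie within distance $G$ of one another.

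On this event, fix an active mean $m_0$ and a unit vector $u$. Stability bounds the Hessian of the log-Laplace transform of each $\mu_j^y$, so $\langle u,x\rangle$ is sub-Gaussian under it with variance proxy $\chi$. Consequently,
$$
\mu^y\big(|\langle u,x-m_0\rangle|>G+\sqrt{8\chi\Lambda}\big)\le n^{-2}+2\kappa^2e^{-3\Lambda}\le3n^{-2}.
$$
Since $\|x-m_0\|^2\le n$, the variance of $\langle u,x\rangle$ is at most $(G+\sqrt{8\chi\Lambda})^2+1$. ∎

### 4.2 A stable simulation in few rounds

Fix $0<\tau\le\varepsilon$, with $\varepsilon$ below a small absolute constant. Put $q=n/\tau$ and $t^*=8\log q$. Let $\beta$ be a sufficiently small fixed inverse power of $q$, and set
$$
M=\min\{c\chi\log^3(2n\kappa/\beta),\ 4Nt^*\}.
$$
By Theorem 1 and (2), every strictly $(\chi,2\kappa)$-tame $\mu$ satisfies
$$
P_\mu\Big(\|C_\mu(y_t)\|>\frac{M}{t+1/N}\Big)\le\beta\qquad(0\le t\le3t^*).\tag{5}
$$
Define
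$$
t_0=0,\qquad h_k=\frac{\varepsilon(t_k+1/N)}{M},\qquad t_{k+1}=t_k+\varepsilon h_k,\qquad v_k=\varepsilon(1-\varepsilon)h_k .
$$
Let $T$ be the first index with $t_T\ge t^*$. Since $t_k+1/N=(1+\varepsilon^2/M)^k/N$, we have $T=O(M\varepsilon^{-2}\log q)$. Moreover, each time lies in at most $1+1/\varepsilon$ of the windows $[t_k,t_k+h_k]$.

Below, $\Pi$ denotes any factor bounded by a fixed power of $q$, with the exponent independent of the choice of $\beta$. The quantities $T$, $h_k$ and $1/v_k$ are of this form.

**Definition 3 (Look-ahead chain).** Let $W^0,\dots,W^{T-1}$ be shared independent Brownian motions, and let $\xi_0=0$. Given $\xi_k$, solve
$$
z^k(s)=\xi_k+W^k_s+\int_0^sm_\mu(z^k(u))\,du,\qquad 0\le s\le h_k,
$$
and draw
$$
\xi_{k+1}\sim\mathcal N\big((1-\varepsilon)\xi_k+\varepsilon z^k(h_k),\ v_kI\big).
$$
Let $\mathbb P_\mu$ be the joint law of all $W^k$ and $\xi_k$.

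By (L2), (L4) and induction, $\xi_k$ has the law of $y_{t_k}$, and $z^k$ has the law of the localization on $[t_k,t_k+h_k]$. Given $W^k$ and $\xi_k$, the coordinates of $\xi_{k+1}$ are independent.

Call $z^k$ *calm* if $\int_0^{h_k}\|C_\mu(z^k)\|\le2\varepsilon$. By (5), $\|C_\mu\|\le N$ and Markov's inequality, all the paths are calm except with probability $\Pi\beta$.

**Lemma 3.** Let $\mathbb P,\mathbb P'$ be two such Gaussian chains, with variances $v_k$ and arbitrary conditional means $a_k,a_k'$. Put $Q=\sum_k\|a_k-a_k'\|^2/v_k$, evaluating both rules on the same trajectory. For $0<b\le1$,
$$
\mathsf H(\mathbb P,\mathbb P')\le\tfrac12\sqrt{\mathbb E_{\mathbb P}\min(Q,b)}+b^{3/4}+2\,\mathbb P(Q>b)^{1/4}.
$$

*Proof.* Let $\mathbb P''$ use $a_k'$ while the partial sum of $Q$ through step $k$ is at most $b$, and $a_k$ afterwards. Its corresponding sum satisfies $Q''\le\min(Q,b)$.

Let $\mathbb M$ use the average of the means of $\mathbb P$ and $\mathbb P''$. Then $\mathsf A(\mathbb P,\mathbb P'')=\mathbb E_{\mathbb M}e^{-Q''/8}$. Pinsker's inequality gives $\mathrm{TV}(\mathbb P,\mathbb M)\le\sqrt b/4$. Thus
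$$
\mathsf H^2(\mathbb P,\mathbb P'')\le\tfrac14\mathbb E_{\mathbb P}\min(Q,b)+b^{3/2}.
$$
Next, $\mathbb E_{\mathbb P}(d\mathbb P''/d\mathbb P)^2\le e^b$, and $\mathbb P''$ agrees with $\mathbb P'$ on $\{Q\le b\}$. By Cauchy–Schwarz,
$$
\mathsf H^2(\mathbb P'',\mathbb P')\le2\,\mathbb P''(Q>b)\le2\sqrt{e\,\mathbb P(Q>b)}.
$$
Apply the triangle inequality. ∎

**Lemma 4.** Let $z=z^k$, and suppose $\int_0^{h_k}\|C_\nu(z)\|\le3\varepsilon$. Let
$$
z'(s)=\xi_k+W_s^k+\int_0^s\big(m_\nu(z')+e\big)
$$
for some error term $e$, and put $\rho=\int_0^{h_k}(\|m_\mu(z)-m_\nu(z)\|+\|e\|)$. If $\rho\le1/(10\sqrt N)$, then $\sup_s\|z'(s)-z(s)\|\le e^{6\varepsilon}\rho$.

*Proof.* While $\|z'-z\|\le1/(4\sqrt N)$, (2) gives $\|m_\nu(z')-m_\nu(z)\|\le2\|C_\nu(z)\|\,\|z'-z\|$. Grönwall's inequality gives the stated bound. That bound is below $1/(4\sqrt N)$, so it holds throughout. ∎

The next theorem says that exposing the entire chain barely increases the distance between two inputs.

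**Theorem 2.** For strictly $(\chi,\kappa)$-tame $\mu,\nu$,
$$
\angle(\mathbb P_\mu,\mathbb P_\nu)\le(1+c\varepsilon)\,\angle(\mu,\nu)+\tau .
$$

*Proof.* **A local estimate.** First let $\pi$ be strictly $(\chi,2\kappa)$-tame, let $\pi'$ be arbitrary, and let $\zeta$ be at most a sufficiently small inverse power of $q$. Under $\mathbb P_\pi$, let $\mathcal E$ be the event that all look-ahead paths are calm and $\|\pi^z-\pi'^z\|_1\le\zeta$ at every point $z$ on them.

On $\mathcal E$, the two means differ by at most $\sqrt N\zeta$, and the two covariances by at most $3N\zeta$. So Lemma 4 applies with $e=0$. With $D=m_\pi-m_{\pi'}$, Cauchy–Schwarz gives
$$
Q\le\frac{\varepsilon e^{12\varepsilon}}{1-\varepsilon}\sum_k\int_0^{h_k}\|D(z^k)\|^2\le\Pi\zeta^2\qquad\text{on }\mathcal E .
$$
The windows overlap at most $1+1/\varepsilon$ times. By (L3), the middle expression therefore has expectation at most $2(1+c\varepsilon)\mathrm{KL}(\pi\|\pi')$. Lemma 3 with $b=\Pi\zeta^2$ yields
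$$
\mathsf H(\mathbb P_\pi,\mathbb P_{\pi'})\le\min\Big\{\Pi\zeta,\ (1+c\varepsilon)\sqrt{\mathrm{KL}(\pi\|\pi')/2}\Big\}+\Pi\zeta^{3/2}+3\,\mathbb P_\pi(\mathcal E^c)^{1/4}.\tag{6}
$$

**A geodesic.** Join $\mu$ to $\nu$ by $\pi_s\propto((1-s)\sqrt\mu+s\sqrt\nu)^2$, for $0\le s\le1$. This path has length $\angle(\mu,\nu)$. Since $\pi_s\le2(\mu+\nu)$, every $\pi_s$ is strictly $(\chi,2\kappa)$-tame. Divide $[0,1]$ into two end intervals of length $\alpha$ and $J$ equal interior intervals.

For an end interval, with endpoints $\pi,\pi'$, we have $\|\pi-\pi'\|_1\le c\alpha$. Also,
$$
\|\pi^y-\pi'^y\|_1\le2Z_{|\pi-\pi'|}(y)/Z_\pi(y).
$$
The right side is a nonnegative martingale under $P_\pi$. Take $\zeta=\sqrt\alpha$. The maximal inequality and a union bound over rounds give $\mathbb P_\pi(\mathcal E^c)\le\Pi(\beta+\sqrt\alpha)$. So (6) is at most $\Pi(\alpha^{1/8}+\beta^{1/4})$.

For an interior interval, $|\log(\pi'/\pi)|\le4/(\alpha J)$ on the common support. Thus all tilts are within $\zeta=c/(\alpha J)$ of each other. Taylor expansion also gives $\mathrm{KL}(\pi\|\pi')\le2(1+c\zeta)\mathsf H^2(\pi,\pi')$. So (6) is at most
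$$
(1+c\varepsilon)\mathsf H(\pi,\pi')+\Pi\big((\alpha J)^{-3/2}+\beta^{1/4}\big).
$$

The interior distances $\mathsf H(\pi,\pi')$ sum to at most $\angle(\mu,\nu)$. The errors sum to at most
$$
\Pi\big(\alpha^{1/8}+\alpha^{-3/2}J^{-1/2}+J\beta^{1/4}\big).
$$
Choose $\alpha$, then $1/J$, then $\beta$ as sufficiently small fixed inverse powers of $q$. The total error is then at most $\tau/2$, and every step has $\mathsf H\le\varepsilon$. For such steps $\angle\le(1+\varepsilon)\mathsf H$. The triangle inequality for $\angle$ completes the proof. ∎

We now make the chain finite. A *sequential model* is a list of conditional distributions $p_i(\cdot\mid a_1,\dots,a_{i-1})$ on finite alphabets, defined for all histories.

**Lemma 5.** For strictly tame $\mu$, there is a law $\mathbb P_\mu^\circ$ with $\mathsf H(\mathbb P_\mu^\circ,\mathbb P_\mu)\le c\tau$ and the following property. Given shared random variables whose law does not depend on $\mu$, it is a sequential model with $T$ rounds of $n$ steps. The alphabets have size $q^{O(1)}$. The conditional laws in a round depend only on earlier rounds, and can be computed with $q^{O(1)}$ operations and tilt queries.

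*Proof.* Compute $z^k$ by Euler's method with step at most $\gamma$. Since $m_\mu$ is $N$-Lipschitz, the error term in Lemma 4 satisfies $\mathbb E\int\|e\|\le\Pi\sqrt\gamma$. Except with probability $\Pi(\beta+\gamma^{1/4})$, all paths are calm and all these integrals are at most $\gamma^{1/4}$. Lemmas 4 and 3 show that the chain changes by at most $\tau$ in $\mathsf H$, for suitable $\beta,\gamma=q^{-O(1)}$.

Next, restrict each coordinate of $\xi_{k+1}$ to a grid in $[-B,B]$ of mesh $\gamma'$, with its own shared uniform shift. Give the grid points probabilities proportional to the Gaussian density. Averaging over the shift gives the Gaussian density on $[-B,B]$, divided by a Riemann sum of that density.

For $B=q^{O(1)}$, all conditional means lie in $[-B/2,B/2]$ except with probability $\tau^2$. For $\gamma'=q^{-O(1)}$, each such step changes by at most $\tau^2/(nT)$ in total variation. Couple the chains step by step. ∎

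The shifts can be recovered from the $\xi_k$. Hence $\mathsf A(\mathbb P^\circ_\mu,\mathbb P^\circ_\nu)$ equals the expected affinity of the two conditional sequential models.

### 4.3 Consistent sparsification

**Lemma 6.** For every sufficiently large $L$, there is a random map $\mathcal R$ on distributions over a finite set such that:

1. $\mathcal R(p)$ has support of size at most $K=2e^{2L}$, and takes $O(|\operatorname{supp}p|+K)$ operations to compute.
2. $\mathbb E\,\mathcal R(p)=p$.
3. For all $p,p'$,
$$
1-\mathbb E\,\mathsf A(\mathcal R(p),\mathcal R(p'))\le(1+50/L^2)\big(1-\mathsf A(p,p')\big)+\exp(-e^{L/2}).
$$

*Proof.* Attach a shared unit-rate Poisson process on $(0,\infty)$ to each letter $a$. If $p_a>0$, give a point $(a,u)$ the arrival time $u/p_a$. These times form a unit-rate Poisson process whose labels are independent with law $p$.

Let $\psi(t)=\sqrt{2/L}\,\sin(\pi(t-L)/L)$ on $[L,2L]$, and $\psi=0$ elsewhere. Then $\int\psi^2=1$ and $\int\psi'^2=\pi^2/L^2$. Set
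$$
v_p(a,u)=\sqrt{p_a/u}\;\psi(\log(u/p_a)),
$$
with $v_p(a,u)=0$ if $p_a=0$. The output is $\mathcal R(p)_a=\sum_uv_p(a,u)^2/\|v_p\|^2$. In the exceptional case that $\|v_p\|^2<1-L^{-2}$, or that more than $K$ points arrive by time $e^{2L}$, output instead the point mass at the first label.

In both cases the weights depend only on the arrival times. This proves (2), and (1) is immediate.

The sum $\|v_p\|^2$ has mean one and terms at most $2e^{-L}/L$. By Poisson tail bounds, the exceptional case has probability at most $\exp(-e^L/4L^3)+\exp(-e^{2L}/3)$. When neither input is exceptional,
$$
1-\mathsf A(\mathcal R(p),\mathcal R(p'))\le1-\frac{\langle v_p,v_{p'}\rangle}{\|v_p\|\|v_{p'}\|}\le\frac{\|v_p-v_{p'}\|^2}{2(1-L^{-2})}.
$$
With $l_a=\log(p_a/p_a')$ on the common support, Campbell's formula gives
$$
\mathbb E\langle v_p,v_{p'}\rangle=\sum_a\sqrt{p_ap_a'}\int\psi(t)\psi(t+l_a)\,dt\ \ge\ \sum_a\sqrt{p_ap_a'}\Big(1-\frac{\pi^2l_a^2}{2L^2}\Big).
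$$
Finally, $\sqrt{p_ap'_a}\,l_a^2\le4(\sqrt{p_a}-\sqrt{p'_a})^2$. Therefore $\frac12\mathbb E\|v_p-v_{p'}\|^2\le(1+4\pi^2/L^2)(1-\mathsf A(p,p'))$, which gives (3). ∎

Resampling every step of a sequential model incurs the multiplicative loss only once.

**Lemma 7.** Let $\mathcal R_1,\dots,\mathcal R_S$ be independent unbiased random maps satisfying
$$
1-\mathbb E\,\mathsf A(\mathcal R_i(p),\mathcal R_i(p'))\le(1+\gamma)(1-\mathsf A(p,p'))+\eta .
$$
From an $S$-step model $P$, obtain $\widetilde P$ by applying $\mathcal R_i$ to every conditional law of step $i$. Then $\mathbb E\widetilde P=P$, and
$$
1-\mathbb E\,\mathsf A(\widetilde P,\widetilde P')\le(1+\gamma)(1-\mathsf A(P,P'))+S\eta .
$$

*Proof.* Unbiasedness follows from independence. Let $g_i=\sqrt{p_ip_i'}$ and $\bar g_i=\mathbb E\sqrt{\mathcal R_i(p_i)\mathcal R_i(p_i')}$. By Cauchy–Schwarz, $\bar g_i\le g_i$. Independence and telescoping give
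$$
1-\mathbb E\,\mathsf A(\widetilde P,\widetilde P')=\sum_i\sum_{a_{<i}}\Big(\prod_{j<i}\bar g_j\Big)\Big(1-\sum_{a_i}\bar g_i\Big).\tag{7}
$$
Bound each product by $\prod_{j<i}g_j$, and apply the hypothesis to the last factor. Then use the same identity for $1-\mathsf A(P,P')$. ∎

**Theorem 3.** For $0<\tau\le\varepsilon<1$, there is a random map $\mathcal S$ on distributions over $\Omega$ such that, for all $(\chi,\kappa)$-tame $\mu,\nu$,
$$
\mathsf H(\mathbb E\,\mathcal S(\mu),\mu)\le\tau,\qquad
\mathbb E\,\mathsf H^2(\mathcal S(\mu),\mathcal S(\nu))\le(1+\varepsilon)\mathsf H^2(\mu,\nu)+\tau .\tag{8}
$$
With tilt access, $\mathcal S(\mu)$ is computed as an explicit weighted list at cost (1).

*Proof for strictly tame inputs.* It suffices to obtain errors $c\varepsilon$ and $c\tau$.

**Construction.** Start from the model of Lemma 5, padding $n$ and $T$ to powers of two with constant steps. Repeatedly merge consecutive pairs of steps into single steps, and resample as in Lemmas 6 and 7. Use
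$$
L_1=c\big(\sqrt{(\log n)/\varepsilon}+\log\log q\big)
$$
for the $\log_2n$ levels within rounds, and
$$
L_2=c\big(\sqrt{(\log T)/\varepsilon}+\log\log q\big)
$$
for the $\log_2T$ levels across rounds. The result is a weighted list of trajectories. Decode each trajectory by choosing, in every mode, the largest coordinate of $\xi_T$. This gives $\mathcal S(\mu)$.

**Accuracy.** Decoding $y_{t_T}$ recovers $\sigma$ except with probability $ne^{-t^*/4}\le\tau^2$. Together with unbiasedness and Lemma 5, this gives the first bound in (8).

Over all levels, the factors in Lemma 7 multiply to at most $1+\varepsilon$. The $O(nT)$ additive errors sum to at most $\tau$. Decoding cannot increase $\mathsf H$. Now apply Lemma 5 and Theorem 2, using
$$
1-\cos((1+c\varepsilon)\phi+\tau)\le(1+c\varepsilon)^2(1-\cos\phi)+\tau\qquad(0\le\phi\le\pi/2).
$$
This gives the second bound.

**Cost.** Let $K_i=2e^{2L_i}$, and evaluate conditional laws only for the histories that are needed.

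Within a round, the right half of a merge does not depend on the left half. One round, for one history, thus costs $q^{O(1)}K_1^2$.

Across rounds, we evaluate the left half once, and the right half once for each item of the left list. That list has at most $K_1$ items at the first such level, and at most $K_2$ afterwards. The total cost is at most $q^{O(1)}K_1^3(K_2+1)^{\log_2T+2}$. Its logarithm is
$$
O\big(\log q+\sqrt{(\log n)/\varepsilon}+\varepsilon^{-1/2}\log^{3/2}T+\log T\log\log q\big).
$$
Since $\log T=O(\ell+\log\log q+\log(1/\varepsilon))$, Young's inequality bounds this by $O(\log q+\varepsilon^{-1}+\varepsilon^{-1/2}\ell^{3/2})$. ∎

### 4.4 Signed tensor trains in an unknown order

For trains with arbitrary signs, we use unobserved modes to break long correlations. Assign each mode independently to batch $g\ge1$ with probability $2^{-g}$, using shared randomness. Let $S$ be the least power of two that is at least $2\log_2q$. All modes lie in the first $S$ batches except with probability $\tau^2$.

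**Lemma 8.** Consider a $\Gamma$-conditioned train. List the modes of batches $g,g+1,\dots$ in the order of the train, and suppose no $\rho$ consecutive ones belong to batch $g$. Then the Born distribution of batch $g$, given any positive-probability values of the earlier batches, is $4\rho\Gamma^2$-stable.

*Proof.* Conditioning and tilting only rescale slices at modes in batches up to $g$.

A mode $i$ in a later batch affects the marginal of the other modes only through $F_i^\top F_i$. Choose $\lambda>0$ with $\lambda I\preceq F_i^\top F_i\preceq\Gamma^2\lambda I$. We may then replace $F_i$ by the matrix obtained by stacking $\sqrt\lambda I$ on $(F_i^\top F_i-\lambda I)^{1/2}$. Call the symbols of the upper block *resets*.

Given all other symbols, a reset has probability $\lambda\|v\|^2/\|F_iv\|^2\ge\Gamma^{-2}$, for some vector $v$. The reset slices are all the matrices $\sqrt\lambda\,e_ae_b^\top$. So, given that a reset occurs, the law of the symbols to its right does not depend on the symbols to its left.

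Let $i<j$ be modes of batch $g$ separated by $u$ later modes. Generate two copies from left to right, with different values at $i$. At each later mode they can be coupled to reset together with probability at least $\Gamma^{-2}$, after which they agree. The $(i,j)$ covariance block therefore has norm at most $2(1-\Gamma^{-2})^u$. For fixed $i$ and $u$, there are at most $2\rho$ such indices $j$, counting both sides of $i$. Summing over $u$ proves the claim. ∎

*Proof of Theorem 3 for tame inputs.* If some mode lies beyond batch $S$, output a fixed point mass.

Among the modes remaining at batch $g$, each belongs to that batch independently with probability $1/2$. Take $\rho=c\log(q\kappa)$. Except with probability $\tau^2$, Lemma 8 applies to every batch and to every train component of $\mu$ and $\nu$. Conditional marginals of stable distributions are also stable, since conditioning is a limit of tilts. Fix such batches, and put $\tau'=\tau^2/S^3$.

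Call values $h$ of the first $g-1$ batches *good* for $\mu$ if $\mu(h)>0$ and $\mu_j(h)\le(\kappa/\tau')\mu(h)$ for all $j$. The other histories have $\mu$-mass at most $\tau'$. At a good history, the conditional law of batch $g$ is strictly $(4\rho\chi,\kappa^2/\tau')$-tame.

For each batch, padded with constant modes, apply an independent copy of the sparsifier already constructed, with these parameters and errors $\varepsilon,\tau'$. Call the resulting $S$-step models $\widetilde\mu$ and $\widetilde\nu$. Stepwise coupling gives $\mathrm{TV}(\mathbb E\widetilde\mu,\mu)\le2S\tau'$, and likewise for $\nu$.

In (7), the weight of a history $h$ is now at most $\sqrt{\mathbb E\widetilde\mu(h)\,\mathbb E\widetilde\nu(h)}$. At each step, these bounds differ from $\sqrt{\mu(h)\nu(h)}$ by $O(\sqrt{S\tau'})$ in total. Histories that are bad for either input have $\sqrt{\mu\nu}$-mass at most $2\sqrt{\tau'}$. Hence
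$$
1-\mathbb E\,\mathsf A(\widetilde\mu,\widetilde\nu)\le(1+\varepsilon)(1-\mathsf A(\mu,\nu))+c\tau .
$$

Finally, merge the $S$ steps exactly as the rounds were merged above. The new parameters increase $\ell$ by $O(\log\log q+\log\log(3\kappa))$, and there are only $O(\log\log q)$ additional levels. So the cost is still (1). Rescaling $\varepsilon$ and $\tau$ by constants gives (8). ∎

### 4.5 FI-E2LSH and FI-SRP

**Definition 4.** Let $\mathcal S_1,\dots,\mathcal S_m$ be independent copies of $\mathcal S$ with errors $\varepsilon_0=\varepsilon/c$ and $\tau_0=\tau^2/c$, where $m=\lceil2\tau_0^{-2}\log(2/\tau_0)\rceil$. With $\operatorname{sgn}0=1$, define the sparse vector
$$
\Phi(\mathcal X)[j,\sigma]=\|\mathcal X\|\,\operatorname{sgn}(\mathcal X[\sigma])\sqrt{\mathcal S_j(\mu_{\mathcal X})(\sigma)/m}.
$$

**Definition 5.** *FI-SRP* applies SRP to $\Phi(\mathcal X)$. *FI-E2LSH* applies E2LSH with width $w$ to $\Phi(\mathcal X)$.

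**Theorem 4.** Let $0<\tau\le\varepsilon<1$. With tilt access, $\Phi$ and both hash functions can be evaluated at cost (1), and $\|\Phi(\mathcal X)\|=\|\mathcal X\|$. Let $\mathcal X,\mathcal Y$ be $(\chi,\kappa)$-tame, at distance $\rho$ and angle $\theta$.

1. With probability at least $1-\tau$,
$$
\big|\,\|\Phi(\mathcal X)-\Phi(\mathcal Y)\|^2-\rho^2\,\big|\le\varepsilon\rho^2+\tau\|\mathcal X\|\|\mathcal Y\|.
$$
2. The collision probability of FI-SRP is within $\varepsilon\theta+\tau$ of $1-\theta/\pi$.
3. The collision probability of FI-E2LSH is within $\varepsilon\min(1,\rho/w)+\tau\big(1+\sqrt{\|\mathcal X\|\|\mathcal Y\|}/w\big)$ of $p_w(\rho)$.

*Proof.* The cost and norm statements follow from Theorem 3. Write $\widetilde\mu=\mathcal S(\mu_{\mathcal X})$ and $\widetilde\nu=\mathcal S(\mu_{\mathcal Y})$, and let $\bar\mu,\bar\nu$ be their expectations. By Cauchy–Schwarz, each term of
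$$
\Delta=\sum_\sigma\Big(\sqrt{\bar\mu(\sigma)\bar\nu(\sigma)}-\mathbb E\sqrt{\widetilde\mu(\sigma)\widetilde\nu(\sigma)}\Big)\tag{9}
$$
is nonnegative. By (8), and since $\mathsf A(\mu_{\mathcal X},\mu_{\mathcal Y})\ge|\cos\theta|$, we have $\Delta\le\varepsilon_0(1-|\cos\theta|)+3\tau_0$.

Let $s_\sigma=\operatorname{sgn}\mathcal X[\sigma]\operatorname{sgn}\mathcal Y[\sigma]$. Then $\mathbb E\sum_\sigma s_\sigma\sqrt{\widetilde\mu\widetilde\nu}$ is within $\Delta$ of $\sum_\sigma s_\sigma\sqrt{\bar\mu\bar\nu}$. The latter is within $2\tau_0$ of $\cos\theta$.

Let $\hat\theta$ and $\hat\rho$ be the angle and distance between $\Phi(\mathcal X)$ and $\Phi(\mathcal Y)$. By Hoeffding's inequality, with probability at least $1-\tau_0$,
$$
|\cos\hat\theta-\cos\theta|\le\varepsilon_0(1-|\cos\theta|)+6\tau_0 .\tag{10}
$$
Multiplying by $2\|\mathcal X\|\|\mathcal Y\|$ proves part 1.

Apply $1-\cos\phi=2\sin^2(\phi/2)$ to the two angles, or to their supplements if $\theta>\pi/2$. Then (10) gives $|\hat\theta-\theta|\le c(\varepsilon_0\theta+\sqrt{\tau_0})$, which proves part 2.

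Finally, (10) gives $|\hat\rho-\rho|\le\varepsilon_0\rho+c\sqrt{\tau_0\|\mathcal X\|\|\mathcal Y\|}$. Since $|p_w'(\rho)|\le\min(1/w,1/\rho)$, part 3 follows. ∎

**Remark 1.** Proposition 1 and Theorem 4 give the last column of Table 1. For CP tensors and sums of Slater determinants, take $\chi=1$. For $\Gamma$-conditioned trains, take $\chi=\Gamma^2$ and $\kappa=1$; the time is polynomial for $\Gamma\le\exp(O(\log^{2/3}n))$. For general tree networks, take $\chi=N$ and $\kappa=1$. The two tensors being compared may come from different classes, and the algorithm never needs the decomposition in Definition 2.

**Remark 2.** Fix $R_1<R_2$, and consider tame tensors with norms polynomially bounded relative to $w$. With inverse polynomial $\tau$ and small enough $\varepsilon$, FI-E2LSH is $(R_1,R_2,p_w(R_1)-2\varepsilon,p_w(R_2)+2\varepsilon)$-sensitive. Its nearest neighbour exponent can thus be made arbitrarily close to that of E2LSH.

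**Corollary 1.** With tilt access and at cost (1), one can sample from a $(\chi,\kappa)$-tame distribution up to total variation error $\tau$, using shared randomness. The samples from two such distributions at total variation distance $\delta$ disagree with probability at most
$$
\frac{2\delta}{1+\delta}+O\big(\sqrt{\varepsilon\delta}+\sqrt\tau\big).
$$

*Proof.* Apply the sampler of [12] to $\mathcal S(\mu)$. In the notation of (9), $\Delta\le\varepsilon\delta+3\tau$. On the common support of $\bar\mu$ and $\bar\nu$, the variables $a=\widetilde\mu/\bar\mu$ and $b=\widetilde\nu/\bar\nu$ have mean one. Hence $\mathbb E\min(a,b)\ge1-(2-2\mathbb E\sqrt{ab})^{1/2}$. By Cauchy–Schwarz,
$$
\mathbb E\sum\min(\widetilde\mu,\widetilde\nu)\ge\sum\min(\bar\mu,\bar\nu)\,\mathbb E\min(a,b)\ge1-\delta-2\tau-\sqrt{2\Delta}.
$$
The result follows from concavity of $2\delta/(1+\delta)$. ∎

Weighted random spanning trees are Born distributions of Slater determinants [23]. For them, Corollary 1 gives polynomial time with $\varepsilon=1/\log n$.

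## 5 Conclusion

Hashing structured tensors does not require the inputs to share a format. One family of hash functions reproduces the collision probabilities of E2LSH and SRP in polynomial time for CP tensors and sums of Slater determinants with bounded cancellation, and for well-conditioned trains in any mode order. For arbitrary tree networks on unrelated trees it does so in quasi-polynomial time. Two questions remain open: whether polynomial time is possible for all tree networks, and whether the dependence on $1/\varepsilon$ can be made polynomial.
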